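\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\HH}{\mathbb{H}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Minimax Exponent of Fr\'echet Regression in $\mathrm{CAT}(K)$ Spaces\\ with H\"older Means and Rougher Conditional Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider Fr\'echet regression with a random predictor in $[0,1]^p$ and a response in a $\mathrm{CAT}(K)$ space, of diameter less than $\pi/(2\sqrt K)$ if $K>0$. Suppose that the conditional Fr\'echet mean is $\beta$-H\"older and that the conditional laws are $s$-H\"older in Wasserstein distance, where $0\le s\le\beta\le1$. We show that, for every $K$, the worst-case minimax exponent of the pointwise squared risk is
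\[
\min\Big\{\frac{2\beta}{2\beta+p},\ \frac{\beta+s}{2s+p}\Big\}.
\]
For $s<\beta$ this improves the exponent $2s/(2s+p)$ of recent kernel bounds. It is attained by a multiscale estimator, with no entropy condition and no lower curvature bound. The lower bound matches up to logarithms and holds in one compact, negatively curved space. In particular, when $s<\beta<p/2$ no estimator attains the Euclidean rate. The Nadaraya--Watson estimator with a uniform window has exponent $(\beta+s)/(\beta+s+p)$ at its best bandwidth, and so is suboptimal whenever $s<\beta$.
\end{abstract}

\section{Introduction}
In Fr\'echet regression~\citep{PM}, the response $Y$ takes values in a metric space $(\M,d)$. Writing $\nu_x$ for the law of $Y$ given $X=x\in\mathbb R^p$, the target is
\begin{equation}
\mu(x)=\argmin_{z\in\M}F_x(z),\qquad F_x(z)=\int d^2(y,z)\,d\nu_x(y).
\end{equation}
Kimura and Bondell~\citep[Theorem 3.11]{KB} study this problem in $\mathrm{CAT}(K)$ spaces. For the Nadaraya--Watson estimator with bandwidth $h$, they state the bound
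\begin{equation}\label{eq:KB}
\sup_x\E\big[d^2(\hat\mu(x),\mu(x))\big]=O\Big(\frac1{nh^p}+h^{2\beta}\Big)
\end{equation}
under two smoothness hypotheses. One is that $\mu$ is $\beta$-H\"older. The other, which is not quantified, is that $\nu_x$ varies smoothly with $x$. The second hypothesis is unnecessary in Euclidean space, because the mean of a mixture is the average of the means. That rule fails for Fr\'echet means~\citep{MH}.

Other analyses also control the bias through the conditional laws. Petersen and M\"uller~\citep{PM} and Sch\"otz~\citep{S22} assume smooth conditional densities and an entropy bound. The closest results are those of Sch\"otz~\citep[Corollaries 3.4 and 4.7]{S26} and of Im and Kurisu~\citep[Theorems 3.4 and 3.5]{IK}. They need no entropy bound, and they obtain squared error of order $n^{-2s/(2s+p)}$ when $x\mapsto\nu_x$ is $s$-H\"older in the Wasserstein distance $W_1$. This is optimal when $s=\beta$. It gains nothing from a regression function that is smoother than the noise law, and gives no rate when only $\mu$ is smooth.

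This paper gives each hypothesis its own index and determines the resulting exponent.
\begin{itemize}
\item[i)] A multiscale estimator attains the exponent $\min\{2\beta/(2\beta+p),(\beta+s)/(2s+p)\}$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:rate}). For $\beta>p/2$, the rate given by optimizing~\eqref{eq:KB} is thus available with the second hypothesis removed.
\item[ii)] This exponent cannot be improved, whatever the value of $K$ (Theorem~\ref{thm:lower}). For $\beta<p/2$, the Euclidean rate therefore requires the laws to be as smooth as the mean.
\item[iii)] For the uniform window, the correct bias term in~\eqref{eq:KB} is $h^{\beta+s}$, up to logarithms (Theorems~\ref{thm:upper} and~\ref{thm:window}).
\end{itemize}

Several ideas are borrowed. The upper bound uses replace-one stability~\citep{BE}, which was applied to Fr\'echet means in~\citep{Esc,BS,S26,IK}. It also uses the convexity of energies in nonpositive curvature~\citep{KS}. Penalized Fr\'echet regression appears in~\citep{LM}, and our penalty is a metric analogue of Gaussian models on dyadic trees~\citep{CWB}. The lower bound uses priors with matching moments~\citep{LNS}, as in variance estimation with a rough mean~\citep{WBCL,SGWH,AL}, and it attaches pages as in an open book~\citep{Hotz}. The additions here are a stability analysis of the tree penalty for either sign of $K$, and an arrangement of pages that makes the Fr\'echet mean depend on the parity of a hidden integer.

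\section{Notation}
A geodesic space is $\mathrm{CAT}(K)$ if its triangles, of perimeter less than $2\pi/\sqrt K$ when $K>0$, are no thicker than their comparison triangles in the surface of constant curvature $K$; see~\citep{BH}.

\begin{definition}[Admissible space]
A complete separable $\mathrm{CAT}(K)$ space is admissible if $K\le0$, or if $K>0$ and its diameter is at most $D<\pi/(2\sqrt K)$. Set
\[
\begin{array}{lll}
\alpha=1, & \Phi(a,b)=d^2(a,b) & \text{if } K\le0,\\[3pt]
\alpha=\sqrt KD\cot(\sqrt KD),\quad & \Phi(a,b)=\frac4K\sin^2\big(\frac{\sqrt K}2d(a,b)\big)\quad & \text{if } K>0 .
\end{array}
\]
In both cases $0<\alpha\le1$ and $d^2/2\le\Phi\le d^2$.
\end{definition}

\begin{definition}[Regression class]
Let $0<\beta\le1$, $0\le s\le\beta$, $0<c_0\le1$ and $L,A,\sigma>0$. The class $\cP(\beta,s)$ consists of the laws of $(X,Y)$ on $[0,1]^p\times\M$ such that $X$ has a density at least $c_0$ and, for all $x\ne x'$,
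\[
F_x(\mu(x))\le\sigma^2,\qquad d(\mu(x),\mu(x'))\le L\|x-x'\|^\beta,\qquad W_1(\nu_x,\nu_{x'})\le A\|x-x'\|^s .
\]
\end{definition}
If $s=0$ and $A\ge2\sigma+L\sqrt p$, the third condition follows from the first two. Thus $s=0$ imposes no continuity on the conditional laws. The data $(X_i,Y_i)_{i=1}^n$ are i.i.d. Constants $c,C>0$ depend only on $p,\beta,s,c_0,L,A,\sigma,K,D$.

\begin{definition}[Multiscale estimator]\label{def:est}
Fix $x\in[0,1]^p$, $h\in(0,1]$ and an integer $J\ge0$. Let $Q_0\subset[0,1]^p$ be the axis-parallel cube of side $h$ whose center is closest to $x$. Put $I=\{i:X_i\in Q_0\}$ and $N=|I|$. For $j=0,\dots,J$, form the nested dyadic partitions of $Q_0$ into cells of side $2^{-j}h$. The cells containing a design point form a tree $\mathcal T$ with root $Q_0$.

A configuration $z\in\M^{\mathcal T}$ assigns a point $z_Q$ to each $Q\in\mathcal T$. For $i\in I$, write $z_{ij}$ for its value on the level-$j$ cell containing $X_i$. Let $\hat z$ minimize
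\[
\cL(z)=\sum_{i\in I}d^2(Y_i,z_{iJ})+\mathrm{Pen}(z),\qquad
\mathrm{Pen}(z)=\sum_{i\in I}\sum_{j=1}^J\lambda_j\Phi(z_{ij},z_{i,j-1}),\qquad
\lambda_j=\frac{600}\alpha\,2^{j(\beta+p/2)} .
\]
The estimator is the root value $\hat\mu_{h,J}(x)=\hat z_{Q_0}$. If $N=0$, set $\hat\mu_{h,J}(x)=Y_1$.
\end{definition}
For $J=0$ this is the Nadaraya--Watson estimator with a uniform window. Let $N_Q$ be the number of design points in $Q$, and define $N_{ij}$ in the same way as $z_{ij}$. Put
\[
B_J=\sum_{j=0}^J2^{j(p/2-\beta)},\qquad R_i=\frac4N+2\sum_{j=1}^J\frac1{\lambda_jN_{ij}} .
\]
The sum $\sum_{i\in I}1/N_{ij}$ counts the occupied cells of level $j$, so it is at most $2^{jp}$. Hence, for every design with $N\ge1$,
\begin{equation}\label{eq:sums}
\sum_{i\in I}R_i\le4B_J,\qquad\text{and also}\qquad\sum_{j\ge1}\frac1{\lambda_j}\le\frac\alpha{225}.
\end{equation}

\section{Theory}
This section gives the statements and outlines. The full proofs are in Appendix~\ref{apd:proofs}.

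\subsection{Existence, Uniqueness and Stability of the Estimator}\label{sec:exist}
The geometry enters through three inequalities. The first two are known, as is the third for $K\le0$.

\begin{lemma}\label{lem:geom}
Let $\M$ be admissible. Let $m_a,m_b$ be the midpoints of $[aa']$ and $[bb']$. Put $u=d(a,a')$, $w=d(b,b')$, $S=\Phi(a,b)+\Phi(a',b')$ and $K_+=\max(K,0)$. Then, for all $y,y'\in\M$,
\begin{gather}
d^2(y,m_a)\le\tfrac12d^2(y,a)+\tfrac12d^2(y,a')-\tfrac\alpha4u^2,\label{eq:convex}\\
\big|d^2(y,a)-d^2(y,a')-d^2(y',a)+d^2(y',a')\big|\le\pi\,d(y,y')\,u,\label{eq:quad}\\
\Phi(m_a,m_b)\le\tfrac12S-\tfrac15(u-w)^2+\tfrac18K_+S\,(u^2+w^2).\label{eq:mid}
\end{gather}
\end{lemma}
By~\eqref{eq:convex}, $F_x$ is strongly convex along geodesics. It has a unique minimizer, and
\begin{equation}\label{eq:var}
F_x(z)-F_x(\mu(x))\ge\alpha\,d^2(z,\mu(x)).
\end{equation}
The last term of~\eqref{eq:mid} reflects the fact that $\cL$ need not be convex when $K>0$. Its minimizer is nevertheless well behaved.

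\begin{proposition}[Stability]\label{prp:stab}
Let $\M$ be admissible and $N\ge1$. Then $\cL$ has a unique minimizer $\hat z$. Let $\hat z'$ be the minimizer after one response $Y_i$, $i\in I$, is replaced by $Y_i'$, and set
\[
T_i=d^2(Y_i,\hat z'_{iJ})-d^2(Y_i,\hat z_{iJ})+d^2(Y_i',\hat z_{iJ})-d^2(Y_i',\hat z'_{iJ}).
\]
Then
\[
0\le T_i\le CR_i\,d^2(Y_i,Y_i'),\qquad d^2(\hat z_{Q_0},\hat z'_{Q_0})\le\frac{CR_i}N\,d^2(Y_i,Y_i').
\]
\end{proposition}

\subsection{Convergence Rates and Concentration}\label{sec:rates}

\begin{theorem}[Risk bound]\label{thm:upper}
Let $\M$ be admissible and let the law of $(X,Y)$ belong to $\cP(\beta,s)$. For $n\ge1$, $h\in(0,1]$ and $J\ge0$, put
\[
\cR=B_J\Big(\frac1{nh^p}+h^{2\beta}\Big)+(2^{-J}h)^{\beta+s}.
\]
Then
\[
\sup_{x\in[0,1]^p}\E\big[d^2(\hat\mu_{h,J}(x),\mu(x))\big]\le C\cR .
\]
If $\mathrm{diam}(\M)\le D$, then also $\mathbb P[d^2(\hat\mu_{h,J}(x),\mu(x))>C\cR(1+\xi)]\le2e^{-\xi}$ for every $x$ and $\xi>0$.
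\end{theorem}
\begin{proof}[Sketch of Proof]
i) Proposition~\ref{prp:stab} and~\eqref{eq:sums} bound the expected gap between the population and empirical losses by $CB_J$.
ii) The configuration that evaluates $\mu$ at the cell centers has penalty $O(NB_Jh^{2\beta})$ and excess loss $O(N(2^{-J}h)^{\beta+s})$.
iii) The resulting inequality controls both the leaves and the penalty of $\hat z$, and these together control the root.
\end{proof}

\begin{corollary}[Convergence rates]\label{cor:rate}
Take $h=n^{-1/(2\beta+p)}$ and the smallest $J\ge0$ with $2^{-J}h\le n^{-1/(2s+p)}$. For $n\ge2$, uniformly over admissible spaces and over $\cP(\beta,s)$,
\[
\sup_x\E\big[d^2(\hat\mu_{h,J}(x),\mu(x))\big]\le C
\begin{cases}
n^{-2\beta/(2\beta+p)}&\text{if }\beta>p/2,\\
n^{-1/2}\log n&\text{if }\beta=p/2,\\
n^{-(\beta+s)/(2s+p)}&\text{if }\beta<p/2.
\end{cases}
\]
\end{corollary}

\noindent\textbf{Implications:}
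At $J=0$ the bound is $(nh^p)^{-1}+h^{\beta+s}$. This already improves the squared bias $h^{2s}$ of~\citep{S26,IK} when $s<\beta$, and it recovers~\eqref{eq:KB} when $s=\beta$. Each further level shrinks the region over which different conditional laws are pooled. The price is the factor $B_J$, which stays bounded exactly when $\beta>p/2$.

\subsection{Lower Bounds}\label{sec:lower}
For $s=\beta$ the exponent above is the classical one, which is optimal on a line segment. The next theorem treats the remaining cases.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $K\in\mathbb R$, $D>0$, $p\ge1$ and $0\le s<\beta\le1$. There is a compact $\mathrm{CAT}(K)$ space $\M_*$, of diameter at most $D$ and with $\eta$-covering numbers $O(\eta^{-3^p-1})$, such that for all $n\ge2$ and $x\in[0,1]^p$,
\[
\inf_{\hat\mu}\sup_{\cP(\beta,s)}\E\big[d^2(\hat\mu(x),\mu(x))\big]\ge c\max\Big\{n^{-\frac{2\beta}{2\beta+p}},\ \frac{n^{-\frac{\beta+s}{2s+p}}}{(\log n)^6}\Big\}.
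\]
The infimum is over all estimators. The bound holds even if $X$ is known to be uniform.
\end{theorem}
\begin{proof}[Sketch of Proof]
i) Each point of a fine grid carries a hidden integer, and $\nu_x$ is affine in the nearby integers.
ii) The geometry places $\mu(x)$ in one of two separated sets, according to whether the integers are all even or all odd.
iii) The even and odd parts of a binomial law share many moments, so the sample cannot distinguish these cases.
\end{proof}

\begin{theorem}[Suboptimality of local averaging]\label{thm:window}
On the same space, for all $n\ge1$, $h\in(0,1]$ and $x\in[0,1]^p$,
\[
\sup_{\cP(\beta,s)}\E\big[d^2(\hat\mu_{h,0}(x),\mu(x))\big]\ge c\Big(\frac1{1+nh^p}+\frac{h^{\beta+s}}{\log^6(2/h)}\Big).
\]
\end{theorem}

\noindent\textbf{Implications:}
Since $(\beta+s)(2\beta+p)-2\beta(2s+p)=(\beta-s)(2\beta-p)$, Theorem~\ref{thm:lower} matches Corollary~\ref{cor:rate} up to a constant for $\beta>p/2$, and up to logarithms otherwise. Theorem~\ref{thm:window} shows that, for the uniform window and $s<\beta$, the bound~\eqref{eq:KB} cannot hold uniformly over $\cP(\beta,s)$. Together with Theorem~\ref{thm:upper}, it identifies $(\beta+s)/(\beta+s+p)$ as the exponent at the best deterministic bandwidth. Table~\ref{tab} gives examples.

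\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
\toprule
$(p,\beta,s)$ & Bound of \citep{S26,IK} & Uniform window & Multiscale (minimax) & Real responses\\
\midrule
$(1,1,0)$ & none & $1/2$ & $2/3$ & $2/3$\\
$(2,1,1/2)$ & $1/3$ & $3/7$ & $1/2$ & $1/2$\\
$(3,1,0)$ & none & $1/4$ & $1/3$ & $2/5$\\
$(4,1,1/2)$ & $1/5$ & $3/11$ & $3/10$ & $1/3$\\
\bottomrule
\end{tabular}
\caption{Exponents of $1/n$ in the squared error.}\label{tab}
\end{table}

\section{Conclusion}
Under an upper curvature bound alone, the difficulty of Fr\'echet regression depends on the smoothness of both the mean and the conditional laws. A multiscale estimator removes the effect of the laws on the exponent when $\beta\ge p/2$. Below that threshold the effect is unavoidable, and making $K$ more negative does not improve the exponent.

\noindent\textbf{Limitations:}
The upper and lower bounds differ by a factor $\log n$ at $\beta=p/2$ and by $(\log n)^6$ below it. The tuning uses $\beta$ and $s$. For $K>0$ we keep the diameter restriction of~\citep{KB}, whereas the kernel bound of~\citep{S26} only needs circumradius less than $\pi/(2\sqrt K)$. The lower bound concerns a worst-case space, which depends on $(p,\beta,s)$, and particular spaces can allow faster rates.

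\appendix
\section{Intuition for the Lower Bound}
This appendix is motivation only. Attaching a half-space along a hyperplane, and placing mass in it, adds a crease to the Fr\'echet function along that hyperplane. Take many creases, spaced $r$ apart and tilted alternately by $\pm\theta$. Changing the masses by $\varepsilon$ pushes the mean across one crease. The mean then advances by $r$ and moves sideways by $\delta\approx\varepsilon\theta$. The next crease moves it back, so its sideways position records the parity of the number of creases crossed.

The creases do not meet in the relevant region as long as $\theta\delta\lesssim r$, which permits $\delta^2\approx\varepsilon r$. On cells of side $\ell$, the smoothness conditions allow $r\approx\ell^\beta$ and $\varepsilon\approx\ell^s$. The parity stays hidden while $n\ell^p\varepsilon^2\lesssim1$. These relations give $\delta^2\approx n^{-(\beta+s)/(2s+p)}$.

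\section{Proofs}\label{apd:proofs}

\subsection{Proofs for Section~\ref{sec:exist}}

\begin{proof}[Proof for Lemma~\ref{lem:geom}]
Let $K\le0$. Then~\eqref{eq:convex} is the $\mathrm{CAT}(0)$ inequality, and~\eqref{eq:quad} with constant $2$ is Reshetnyak's inequality~\citep[Propositions 2.3 and 2.4]{Sturm}. Applying the first in both arguments, and then the second, gives
\[
d^2(m_a,m_b)\le\tfrac14\big(S+d^2(a,b')+d^2(a',b)-u^2-w^2\big)\le\tfrac12S-\tfrac14(u-w)^2 .
\]

For $K>0$, rescale to $K=1$. Inequality~\eqref{eq:convex} is~\citep[Proposition 3.1]{Ohta}. Inequality~\eqref{eq:quad} is contained in~\citep[Proposition 2.1]{S26}; here is a short argument along the lines of~\citep{BS}. Let $z$ move at unit speed from $a$ to $a'$. By the first variation formula~\citep[II.3.6]{BH}, the right derivative of $d^2(y,z)-d^2(y',z)$ is $-2(\rho\cos\vartheta-\rho'\cos\vartheta')$. Here $\rho=d(z,y)$ and $\vartheta=\angle_z(y,a')$, and similarly for $y'$. We have $|\vartheta-\vartheta'|\le\angle_z(y,y')\le\bar\vartheta$, where $\bar\vartheta$ is the spherical comparison angle. Therefore
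\[
|\rho\cos\vartheta-\rho'\cos\vartheta'|\le(\rho^2+\rho'^2-2\rho\rho'\cos\bar\vartheta)^{1/2}\le\tfrac\pi2d(y,y').
\]
The last step holds because the logarithm map at the center of a hemisphere is $\frac\pi2$-Lipschitz on it. The bound is immediate if $\rho\rho'=0$. Integration gives~\eqref{eq:quad}.

For~\eqref{eq:mid}, comparison with the sphere gives $2\cos(u/2)\cos d(m_a,y)\ge\cos d(a,y)+\cos d(a',y)$. Use this in both arguments. With $\gamma=\cos(u/2)\cos(w/2)$ and $\Phi=2-2\cos d$, we get
\[
4\gamma\cos d(m_a,m_b)\ge4-\tfrac12\big(S+\Phi(a,b')+\Phi(a',b)\big).
\]
The Euclidean cone over $\M$ is $\mathrm{CAT}(0)$~\citep[II.3.14]{BH}, and its metric on the points at radius one is $\sqrt\Phi$. Reshetnyak's inequality in the cone gives
$\Phi(a,b')+\Phi(a',b)\le S+8\sin(u/2)\sin(w/2)$. Consequently
\[
\Phi(m_a,m_b)\le\frac1\gamma\Big(\frac S2-4\sin^2\frac{u-w}4\Big).
\]
Since $u,w<\pi/2$, we have $\gamma\ge1/2$, hence $1\le1/\gamma\le1+(u^2+w^2)/4$. We also have $4\sin^2((u-w)/4)\ge(u-w)^2/5$. This proves~\eqref{eq:mid}.
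\end{proof}

\begin{proof}[Proof for Proposition~\ref{prp:stab}]
\emph{Step 1: a scalar energy.} For $u\in\mathbb R^{\mathcal T}$, let
\[
\cE_i(u)=u_{iJ}^2+\sum_{j=1}^J\lambda_j(u_{ij}-u_{i,j-1})^2,\qquad\cE(u)=\sum_{i\in I}\cE_i(u).
\]
Cauchy--Schwarz and~\eqref{eq:sums} give $u_{ij}^2\le2\cE_i(u)$ for $0\le j\le J$. Summing the case $j=0$ over $i$ bounds the root. The level-$j$ edge on the path of $i$ has total weight $\lambda_jN_{ij}$ in $\cE$, so $(u_{iJ}-u_{Q_0})^2\le\cE(u)\sum_j(\lambda_jN_{ij})^{-1}$. Thus
\begin{equation}\label{eq:energy}
u_{ij}^2\le2\cE_i(u),\qquad u_{Q_0}^2\le\frac2N\cE(u),\qquad u_{iJ}^2\le R_i\,\cE(u).
\end{equation}

\emph{Step 2: configurations with short edges.} If $K\le0$, let $\mathcal Z=\M^{\mathcal T}$. If $K>0$, let $\mathcal Z$ consist of the configurations with $\lambda_jd(z_{ij},z_{i,j-1})\le3D$ for all $i$ and $j$. Take $z,z'\in\mathcal Z$, set $u_Q=d(z_Q,z_Q')$, and let $z''$ be their nodewise midpoint. Apply~\eqref{eq:convex} to each loss and~\eqref{eq:mid} to each penalty term. Along the path of $i$, the negative terms contribute at most $-\alpha\cE_i(u)/5$. For $K>0$, the positive error terms contribute at most
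\[
\sum_j\frac K8\cdot\frac{18D^2}{\lambda_j}\cdot4\cE_i(u)\le\frac\alpha{10}\cE_i(u),
\]
by~\eqref{eq:energy}, \eqref{eq:sums} and $KD^2<5/2$. As $\cL(z'')\ge\inf\cL$, where the infimum is over all of $\M^{\mathcal T}$, we obtain
\begin{equation}\label{eq:growth}
\tfrac\alpha5\,\cE(u)\le\cL(z)+\cL(z')-2\inf\cL\qquad(z,z'\in\mathcal Z).
\end{equation}

\emph{Step 3: $\mathcal Z$ contains a minimizing sequence and every minimizer.} Only $K>0$ needs proof. For $\eta>0$, Ekeland's variational principle provides $z$ with $\cL(z)\le\inf\cL+\eta$ and
\[
\cL(z')\ge\cL(z)-\eta\sum_Qd(z_Q,z'_Q)\qquad\text{for all }z'.
\]
Every exact minimizer also has these properties. Write $\Phi=\phi(d)$, and note that $\phi'(\rho)\ge\rho$ on $[0,D]$. For a node $Q$ of level $j\ge1$ with parent $Q^-$, put $f_Q=\lambda_j\phi'(d(z_Q,z_{Q^-}))$. If $f_Q>0$, move $z_Q$ towards $z_{Q^-}$ at unit speed. Every other distance from $z_Q$ grows at rate at most one. It follows that
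\[
N_Qf_Q\le2DN_Q+\eta\quad\text{if }j=J,\qquad N_Qf_Q\le\sum_{Q'\text{ child of }Q}N_{Q'}f_{Q'}+\eta\quad\text{if }j<J.
\]
The counts of the children sum to $N_Q$, so induction gives $f_Q\le2D+J\eta$. Hence $z\in\mathcal Z$ when $J\eta\le D$.

By~\eqref{eq:growth} and~\eqref{eq:energy}, a minimizing sequence in $\mathcal Z$ is Cauchy. Its limit minimizes the continuous function $\cL$, and~\eqref{eq:growth} gives uniqueness.

\emph{Step 4: stability.} The set $\mathcal Z$ does not depend on the responses. Apply~\eqref{eq:growth} to the pair $\hat z,\hat z'$, once for each of the two objectives, and add. With~\eqref{eq:quad} and~\eqref{eq:energy}, this gives
\[
\tfrac{2\alpha}5\cE(u)\le T_i\le\pi\,d(Y_i,Y_i')\,u_{iJ}\le\pi\,d(Y_i,Y_i')\sqrt{R_i\cE(u)} .
\]
So both $\cE(u)$ and $T_i$ are at most $CR_id^2(Y_i,Y_i')$. The root bound follows from~\eqref{eq:energy}. In particular, $\hat z$ is continuous in the responses. It depends on the design only through cell memberships, so it is measurable.
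\end{proof}

\subsection{Proofs for Section~\ref{sec:rates}}

\begin{proof}[Proof for Theorem~\ref{thm:upper}]
Integrate~\eqref{eq:quad} against couplings of $\nu_{x'}$ and $\nu_{x''}$. This shows that $F_{x'}-F_{x''}$ is Lipschitz with constant $\pi W_1(\nu_{x'},\nu_{x''})$. Since $\mu(x'')$ minimizes $F_{x''}$,
\begin{align}
F_{x'}(\mu(x''))-F_{x'}(\mu(x'))&\le(F_{x'}-F_{x''})(\mu(x''))-(F_{x'}-F_{x''})(\mu(x'))\nonumber\\
&\le\pi AL\|x'-x''\|^{\beta+s}.\label{eq:approx}
\end{align}

Condition on the design, write $\E_X$ for the conditional expectation, and suppose that $N\ge1$. Let $z^*_Q$ be the value of $\mu$ at the center of $Q$. The inequality $\cL(\hat z)\le\cL(z^*)$ makes all the expectations below finite. The H\"older condition gives
\[
\mathrm{Pen}(z^*)\le CN\sum_{j=1}^J\lambda_j(2^{-j}h)^{2\beta}\le CNB_Jh^{2\beta}.
\]
In Proposition~\ref{prp:stab}, take $Y_i'$ to be an independent draw from $\nu_{X_i}$. Exchanging $Y_i$ and $Y_i'$ exchanges $\hat z$ and $\hat z'$. Therefore
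\[
\E_X\big[F_{X_i}(\hat z_{iJ})-d^2(Y_i,\hat z_{iJ})\big]=\tfrac12\E_XT_i\le CR_i,
\]
where we used $\E_Xd^2(Y_i,Y_i')\le4\sigma^2$. Sum over $i$, and use~\eqref{eq:sums} and $\cL(\hat z)\le\cL(z^*)$:
\[
\E_X\Big[\sum_{i\in I}F_{X_i}(\hat z_{iJ})+\mathrm{Pen}(\hat z)\Big]\le\sum_{i\in I}F_{X_i}(z^*_{iJ})+\mathrm{Pen}(z^*)+CB_J .
\]
Subtract $\sum_iF_{X_i}(\mu(X_i))$ from both sides. By~\eqref{eq:var} and~\eqref{eq:approx},
\begin{equation}\label{eq:oracle}
\E_X\Big[\alpha\sum_{i\in I}d^2(\hat z_{iJ},\mu(X_i))+\mathrm{Pen}(\hat z)\Big]\le CN\cR_N,\qquad
\cR_N=B_J\Big(\frac1N+h^{2\beta}\Big)+(2^{-J}h)^{\beta+s}.
\end{equation}
For each $i\in I$, follow the path from the root to the leaf of $i$, and then pass through $\mu(X_i)$ to $\mu(x)$. Cauchy--Schwarz and~\eqref{eq:sums} yield
\[
d^2(\hat z_{Q_0},\mu(x))\le6\sum_{j=1}^J\lambda_j\Phi(\hat z_{ij},\hat z_{i,j-1})+3d^2(\hat z_{iJ},\mu(X_i))+Ch^{2\beta}.
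\]
Averaging over $i$ and applying~\eqref{eq:oracle} gives $\E_Xd^2(\hat z_{Q_0},\mu(x))\le C\cR_N$.

If $N=0$, the conditional risk is at most $2\sigma^2+2pL^2$. The count $N$ is binomial with mean at least $n_0=c_0nh^p$. Hence $\mathbb P[N=0]\le1/n_0$ and $\E[N^{-1};N\ge1]\le2\E[(N+1)^{-1}]\le2/n_0$. The risk bound follows.

Now let $\mathrm{diam}(\M)\le D$. If $\xi>n_0/8$, then $\cR\xi\ge c_0/8$, and the tail event is empty once $C\ge8D^2/c_0$. Otherwise Chernoff's bound gives $\mathbb P[N<n_0/2]\le e^{-n_0/8}\le e^{-\xi}$. Fix a design with $N\ge n_0/2$. Then $d(\hat z_{Q_0},\mu(x))$ has conditional mean at most $C\sqrt\cR$. By Proposition~\ref{prp:stab}, its squared bounded differences sum to at most $CD^2\sum_iR_i/N\le C\cR$. McDiarmid's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:rate}]
Let $\ell=n^{-1/(2s+p)}$. Then $\ell/2<2^{-J}h\le\ell$ and $(nh^p)^{-1}=h^{2\beta}$. If $\beta\ge p/2$, then $\ell^{\beta+s}\le h^{2\beta}$. In that range $B_J$ is bounded for $\beta>p/2$, and equals $J+1\le C\log n$ for $\beta=p/2$. If $\beta<p/2$, then $h^{\beta+p/2}=n^{-1/2}=\ell^{s+p/2}$ gives
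\[
B_Jh^{2\beta}\le C(h/\ell)^{p/2-\beta}h^{2\beta}=C\ell^{\beta+s}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}
Throughout, $s<\beta$, $m=3^p$, and $k\ge k_0$ is an even integer, with $k_0$ sufficiently large. Implied constants do not depend on $k$. Set
\[
\ell=2^{-k/(2s+p)},\quad t=\frac1k,\quad\varepsilon=\frac{\ell^s}{k^2},\quad r=\frac{\ell^\beta}{k^2},\quad\theta=\frac{\ell^{(\beta-s)/2}}k,\quad\delta=2\varepsilon\theta=\frac{2\ell^{(\beta+s)/2}}{k^3}.
\]
Since $\ell$ decays exponentially in $k$,
\begin{equation}\label{eq:par}
\varepsilon\theta^2=\frac{\theta\delta}2=\frac r{k^2},\qquad\max(\delta^2,k^2r^2)\le r\le\theta^2,\qquad r=o(\delta),\qquad\theta=o(t),\qquad kr=o(\varepsilon).
\end{equation}

\paragraph{The space.}
Let $\HH$ be hyperbolic space of dimension $m+1$ and curvature $-1$, in the Klein model. Its points are the vectors $z=\sum_{\kappa=0}^mz^\kappa e_\kappa$ of Euclidean norm $|z|<1$. Its geodesics are straight segments, $d(y,z)\ge|y-z|$, and
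\begin{equation}\label{eq:klein}
\cosh d(y,z)=\frac{1-\langle y,z\rangle}{\sqrt{(1-|y|^2)(1-|z|^2)}}.
\end{equation}
For $1\le\kappa\le m$ and $1\le i\le k$, define
\[
y_{\kappa i}^\pm=b_ie_\kappa\pm\big(te_\kappa+(-1)^i\theta e_0\big),\qquad b_i=r(i-\tfrac12).
\]
Let $\Pi_{\kappa i}$ be the hyperbolic bisector of $y^+_{\kappa i}$ and $y^-_{\kappa i}$. Glue to $\HH$, along $\Pi_{\kappa i}$, a new copy of the closed half-space containing $y^+_{\kappa i}$. Call this copy a page, and let $y_{\kappa i}$ be its point corresponding to $y^+_{\kappa i}$. Gluing $\mathrm{CAT}(-1)$ spaces along complete convex subsets preserves the $\mathrm{CAT}(-1)$ property and embeds each piece isometrically~\citep[II.11.1]{BH}. A path from $y_{\kappa i}$ to $\HH$ must meet $\Pi_{\kappa i}$, and reflection in $\Pi_{\kappa i}$ exchanges $y^\pm_{\kappa i}$. Hence
\begin{equation}\label{eq:max}
d(y_{\kappa i},z)=\max\{d(y^+_{\kappa i},z),d(y^-_{\kappa i},z)\}\qquad(z\in\HH).
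\end{equation}
Let $\M_k$ be the closed ball of radius $2t$ about the origin in the space with all $km$ pages. It is compact and convex. Since $|y^\pm_{\kappa i}|=t(1+o(1))$, it contains every $y_{\kappa i}$, as well as the points $\pm te_\kappa$.

Form $\M_*$ by joining all the $\M_k$ at their origins and attaching a unit segment there. Every triangle lies in finitely many pieces, so $\M_*$ is $\mathrm{CAT}(-1)$. It is compact because the pieces shrink to the origin. One $\eta$-ball covers all $\M_k$ with $k>2/\eta$. Each remaining $\M_k$ is a union of $1+km$ sets isometric to subsets of $\HH$ of diameter at most $4/k$, so $O(k(k\eta)^{-m-1})$ balls cover it. Summing over $k$ gives covering numbers $O(\eta^{-m-1})$.

Multiplying the metric by a small fixed $\rho\le1$ makes the space $\mathrm{CAT}(-\rho^{-2})$, hence $\mathrm{CAT}(K)$, with diameter at most $D$. This preserves membership in $\cP(\beta,s)$ and multiplies risks by $\rho^2$. We may therefore work with the unscaled metric. The Fr\'echet mean of a law on one piece lies in that piece, since collapsing the other pieces to the origin decreases distances.

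\paragraph{The distributions.}
Choose a grid origin $x_0\in\mathbb R^p$ and a spacing $\ell'\ge\ell$. For $a\in\mathbb Z^p$, write $v=(x-x_0)/\ell'-a$ and
\[
\psi_a(x)=\prod_{l=1}^p(1-|v_l|)_+,\qquad\chi_a(x)=\min\{1,(3-2\|v\|_\infty)_+\}.
\]
Then $\sum_a\psi_a=1$, and $\chi_a=1$ wherever $\psi_a>0$. Let the color $\kappa(a)\in\{1,\dots,m\}$ label the residue class of $a$ modulo $3$. At each $x$, at most one index of each color has $\chi_a(x)>0$.

For $\zeta\in\{0,\dots,k\}^{\mathbb Z^p}$, let $P_\zeta$ be the law with uniform $X$ and
\begin{align}
\nu_x&=\sum_a\varepsilon\psi_a(x)\sum_{i=1}^k[y_{\kappa(a)i}]+\sum_{\kappa=1}^m\sum_\pm\Big(\frac{1-k\varepsilon}{2m}\pm\frac{q_\kappa(x)}2\Big)[\pm te_\kappa],\label{eq:nu}\\
q_\kappa(x)&=\sum_{a:\,\kappa(a)=\kappa}\Big\{\frac rt\chi_a(x)\zeta_a-\varepsilon\psi_a(x)\Big(k-2\zeta_a+\frac{rk^2}{2t}\Big)\Big\},\label{eq:q}
\end{align}
where $[y]$ is the unit mass at $y$. We have $r/t\le\varepsilon$ and $rk^2/t\le1$, so $q_\kappa=O(k\varepsilon)=O(1/k)$. Thus $\nu_x$ is a probability measure, and each point $\pm te_\kappa$ has mass at least $1/(4m)$.

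\begin{lemma}[The mean records parity]\label{lem:parity}
Let $\iota\in\{0,1\}$ and suppose that $\zeta_a\equiv\iota\pmod2$ for all $a$. Then $P_\zeta\in\cP(\beta,s)$. Moreover, $\mu(x)$ lies in $\HH$ for every $x$, and its $e_0$-coordinate is within $\delta/4$ of $\iota\delta$.
\end{lemma}

\begin{proof}
\emph{Step 1: unfolding.} In the term $(a,i)$ of~\eqref{eq:nu}, replace $y_{\kappa(a)i}$ by $y^-_{\kappa(a)i}$ if $i\le\zeta_a$, and by $y^+_{\kappa(a)i}$ otherwise. This gives a law $\tilde\nu_x=\sum_yw_y(x)[y]$ on $\HH$ whose atom locations do not depend on $x$. With $\tau=\min\{1,\|x-x'\|/\ell\}$, formulas~\eqref{eq:nu} and~\eqref{eq:q} give
\begin{equation}\label{eq:tv}
\sum_y|w_y(x)-w_y(x')|=O(k\varepsilon\tau),\qquad\mathrm{TV}(\nu_x,\nu_{x'})=O(k\varepsilon\tau).
\end{equation}
Since $k$ is even, $\sum_{i>\zeta_a}(-1)^i-\sum_{i\le\zeta_a}(-1)^i=2\iota$. The $k$ replacement points for the index $a$ therefore have vector sum
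\[
\big(rk^2/2+t(k-2\zeta_a)\big)e_{\kappa(a)}+2\iota\theta e_0 .
\]
By~\eqref{eq:q} and $\sum_a\psi_a=1$, the Euclidean mean of $\tilde\nu_x$ is
\begin{equation}\label{eq:zbar}
\bar z(x)=\iota\delta e_0+r\sum_a\chi_a(x)\zeta_ae_{\kappa(a)}.
\end{equation}

\emph{Step 2: the hyperbolic mean.} Let $z(x)$ be the Fr\'echet mean of $\tilde\nu_x$ in $\HH$. In Klein coordinates,
\[
\log_zy=\omega(y,z)(y-z),\qquad\omega(y,z)=\frac{d(y,z)}{\sinh d(y,z)}\sqrt{\frac{1-|z|^2}{1-|y|^2}} .
\]
The ratio $d/\sinh d$ is an analytic function of $\cosh d$ near $1$. By~\eqref{eq:klein}, $\omega=\Omega(|y|^2,\langle y,z\rangle,|z|^2)$ for a fixed function $\Omega$ that is smooth near $0\in\mathbb R^3$. Put $\omega_0=\Omega(t^2,0,0)$ and
\[
U=\{z:\ |z^0|\le2\delta,\ |z^\kappa|\le(k+1)r\text{ for }1\le\kappa\le m\}.
\]
For $z\in U$ and any atom $y$, the relations~\eqref{eq:par} give $|y-z|=O(t)$, $\langle y,z\rangle=O(r)$ and $|z|^2=O(r)$. Also $|y^\pm_{\kappa i}|^2=t^2+O(\theta^2)$. Hence, on $U$,
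\begin{equation}\label{eq:omega}
\omega(\pm te_\kappa,z)-\omega_0=O(r),\qquad\omega(y^\pm_{\kappa i},z)-\omega_0=O(\theta^2).
\end{equation}
The Fr\'echet function $\tilde F_x$ of $\tilde\nu_x$ has Riemannian gradient $-2G_x$, where
\[
G_x(z)=\sum_yw_y(x)\log_zy=\omega_0(\bar z(x)-z)+\sum_yw_y(x)(\omega(y,z)-\omega_0)(y-z).
\]
Thus $G_x(z(x))=0$. The Hessian of $\tilde F_x$ is at least twice the metric, so $d(z,z(x))$ is at most the Riemannian norm of $G_x(z)$. On $U$ that norm is at most $2|G_x(z)|$. Take $z=\bar z(x)\in U$. The replacement points have total mass $k\varepsilon$, so~\eqref{eq:omega} gives
\begin{equation}\label{eq:close}
|z(x)-\bar z(x)|=O\big(t(r+k\varepsilon\theta^2)\big)=O(r/k).
\end{equation}
In particular $z(x)\in U$, and $|z^0(x)-\iota\delta|\le\delta/4$. Next, by~\eqref{eq:tv}, \eqref{eq:zbar} and~\eqref{eq:omega},
\begin{equation}\label{eq:holder}
d(z(x),z(x'))\le2|G_{x'}(z(x))-G_x(z(x))|=O(kr\tau+t\theta^2k\varepsilon\tau)=O(kr\tau).
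\end{equation}

\emph{Step 3: $z(x)=\mu(x)$.} Write $z=z(x)$. Suppose that $\psi_a(x)>0$, and abbreviate $\kappa=\kappa(a)$ and $y^\pm=y^\pm_{\kappa i}$. By~\eqref{eq:zbar} and~\eqref{eq:close}, $z^\kappa=r\zeta_a+O(r/k)$. Formula~\eqref{eq:klein} and the mean value theorem give
\begin{align*}
\log\frac{\cosh d(y^-,z)}{\cosh d(y^+,z)}
&=(1+O(t^2))\langle y^+-y^-,z\rangle-(1+O(t^2))\frac{|y^+|^2-|y^-|^2}2\\
&=2t(z^\kappa-b_i)+O(\theta\delta+t^3kr)
=\frac{2r}k\Big(\zeta_a-i+\frac12\Big)+O\Big(\frac r{k^2}\Big).
\end{align*}
For large $k$, this is positive when $i\le\zeta_a$ and negative when $i>\zeta_a$. So Step 1 always chose the member of the pair that is strictly farther from $z$. By~\eqref{eq:max}, $F_x\ge\tilde F_x$ on $\HH$, with equality at $z$. Hence $z$ minimizes $F_x$ over $\HH$.

The strict inequalities also show that $z$ has positive distance from every page carrying mass. Folding a page without mass back onto its half-space in $\HH$ does not increase the distance to any atom of $\nu_x$. Thus $z$ is a local minimizer of $F_x$ in the glued space, and a global one by convexity. Since $z\in U\subset\M_k$, it equals $\mu(x)$.

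\emph{Step 4: membership in the class.} For every $\gamma\in[0,1]$ we have $\tau\le(\|x-x'\|/\ell)^\gamma$. By~\eqref{eq:holder}, \eqref{eq:tv} and $\mathrm{diam}(\M_k)\le4t$,
\[
d(\mu(x),\mu(x'))=O(k^{-1})\|x-x'\|^\beta,\qquad W_1(\nu_x,\nu_{x'})=O(k^{-2})\|x-x'\|^s,\qquad F_x(\mu(x))\le16k^{-2}.
\]
For large $k$, these satisfy the constraints with constants $L$, $A$ and $\sigma^2$.
\end{proof}

\begin{lemma}[The sample hides parity]\label{lem:hide}
Take $\ell'=\ell$ and $n\le2^k$. Let $\pi_\iota$ be the $\mathrm{Bin}(k,1/2)$ law conditioned on parity $\iota$. Let $\mathbb Q_\iota$ be the mixture of $P_\zeta^{\otimes n}$ over independent $\zeta_a\sim\pi_\iota$. Then $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le1/2$.
\end{lemma}

\begin{proof}
Let $\Delta_l$ be the difference of the $l$th moments of $\pi_0$ and $\pi_1$. Then $|\Delta_l|\le k^l$. Also $\Delta_l=0$ for $l<k$, because $\sum_j(-1)^j\binom kjj^l=0$ in that range.

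Only $O(\ell^{-p})=O(2^k)$ indices $a$ affect $P_\zeta$. Change their priors from $\pi_0$ to $\pi_1$ one at a time. The intermediate mixtures are well defined, since~\eqref{eq:nu} is a probability measure for every $\zeta$. At the step for $a$, condition on all the other coordinates, and let $P$ be the law with $\zeta_a=0$. By~\eqref{eq:q}, $dP_\zeta/dP=1+\zeta_ag$, where $g$ does not depend on $\zeta_a$ and $\E_Pg=0$. The function $g$ vanishes unless $y=\pm te_{\kappa(a)}$ and $\chi_a(x)>0$, and $|g|\le2m(r/t+2\varepsilon)=O(\varepsilon)$. Hence
\[
V:=\E_Pg^2=O(\varepsilon^2\ell^p)=O(2^{-k}k^{-4}),
\]
so that $k^2nV\le1$ for large $k$.

With respect to $P^{\otimes n}$, the densities of the two conditional mixtures differ by
\[
\sum_{l\ge k}\Delta_l\sum_{S\subset\{1,\dots,n\},\,|S|=l}\ \prod_{i\in S}g(X_i,Y_i).
\]
The products for distinct $S$ are orthogonal. The squared $L^2$ norm of this difference is therefore
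\[
\sum_{l\ge k}\Delta_l^2\binom nlV^l\le\sum_{l\ge k}\frac{(k^2nV)^l}{l!}\le\frac2{k!}.
\]
Averaging over the other coordinates and summing over the steps gives $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)=O(2^k/\sqrt{k!})$, which tends to zero.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:lower}]
Take the smallest even $k\ge k_0$ with $2^k\ge n$. By Lemma~\ref{lem:parity}, both priors of Lemma~\ref{lem:hide} are supported on $\cP(\beta,s)$, and their two sets of possible values of $\mu(x)$ are at least $\delta/2$ apart. Given an estimator, guess the parity by choosing the set nearer to $\hat\mu(x)$. A wrong guess forces $d(\hat\mu(x),\mu(x))\ge\delta/4$. By Lemma~\ref{lem:hide}, the guess is wrong with probability at least $1/4$ under one of the priors. The worst-case risk is thus at least
\[
\frac{\delta^2}{64}=\frac{\ell^{\beta+s}}{16k^6}\ge c\,\frac{n^{-(\beta+s)/(2s+p)}}{(\log n)^6}.
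\]

The other term is the classical two-point bound. Let $X$ be uniform, and let $Y$ take values at the two ends of a segment of length $\min(1,\sigma)$ in $\M_*$. Given $X=x'$, let one end have probability either $\frac12$ or $\frac12+b(h-\|x'-x\|)_+^\beta$, where $h=n^{-1/(2\beta+p)}$. For a small constant $b>0$, both laws lie in $\cP(\beta,s)$. The Kullback--Leibler divergence between the samples is $O(b^2nh^{2\beta+p})=O(b^2)$, and the two values of $\mu(x)$ are $\min(1,\sigma)bh^\beta$ apart. Pinsker's inequality and the same testing argument give risk at least $ch^{2\beta}$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:window}]
First let $X$ be uniform and let $Y$ be independent of $X$, with equal mass at the two ends of the segment just used. The risk of $\hat\mu_{h,0}(x)$ is a constant multiple of $\E[1/\max(N,1)]$. This is at least $\mathbb P[N=0]$, and by Jensen's inequality it is at least $1/(1+nh^p)$.

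Next take the smallest even $k\ge k_0$ with $\ell\le h/6$. Then $\ell\ge ch$ and $k\le C\log(2/h)$, so $\delta^2\ge ch^{\beta+s}/\log^6(2/h)$. Use the spacing $\ell'=h/6$. Compare the odd configuration $\zeta\equiv1$ with the even configuration in which $\zeta_a=0$ if $a_1\bmod6\in\{0,1,2\}$ and $\zeta_a=2$ otherwise. By~\eqref{eq:q}, the two functions $q_\kappa$ differ by
\[
\sum_{a:\,\kappa(a)=\kappa}(\zeta_a-1)\Big(\frac rt\chi_a+2\varepsilon\psi_a\Big).
\]
This function changes sign under translation by $3\ell'=h/2$ in the first coordinate, so its integral over $Q_0$ vanishes. The law of $Y$ given $X\in Q_0$ is therefore the same in both models, and so is the law of $\hat\mu_{h,0}(x)$ given $N\ge1$. By Lemma~\ref{lem:parity}, the two targets are at least $\delta/2$ apart. One of the two risks is then at least $\mathbb P[N\ge1]\,\delta^2/16$. Together with the lower bound $c\,\mathbb P[N=0]$ above, this shows that the worst-case risk is at least $c\delta^2$, which completes the proof.
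\end{proof}

\end{document}
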